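# Learning-to-learn warm starts at the optimal competitive ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to meta-learn initializations for a solver whose running time is bounded by the distance from its initialization to the solution. Blum and Srinivas formalized this as *online ball search*, in which the learner competes with $k$ moving predictions chosen in hindsight. They proved a ratio of $O(k^4\log^2k)$ for unknown $k$ and $O(k^2)$ for known $k$, against a lower bound of $\Omega(k)$. We close this gap. We first bound the cost of search in terms of the overlap between a distribution of initializations and a ball around the solution. We then meta-learn both this distribution and the number of starts. The resulting algorithm is deterministic and is $O(k)$-competitive for all $k$ simultaneously, in every metric space. Finally, we obtain the same ratio for total running time in two settings: deterministically when $k$ is given, and with randomization when neither $k$ nor the metric is known.

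## 1 Introduction

Optimization routines are often run on long sequences of related instances, and they tend to finish sooner when started near the answer. For matching, maximum flow and discrete convex minimization, there are solvers whose running time is provably at most proportional to the distance from the initialization to the solution [6, 7, 17, 18]. A single good initialization can be learned from data [7, 10]. It is of little use, however, when the instances come from several unlabeled sources that each drift over time.

Blum and Srinivas [3] introduced *online ball search* to model this situation. The learner may run the solver from many initializations and pays for all of the runs. It competes with an offline strategy that maintains $k$ predictions and pays for their movement and for the distance from each solution to the nearest one. They gave a deterministic algorithm that is $O(k^4\log^2k)$-competitive for every $k$ at once, and an $O(k^2)$-competitive algorithm for known $k$. The lower bound is $\Omega(k)$, which leaves the optimal ratio open.

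We show that the optimal ratio is $\Theta(k)$, and that one deterministic algorithm attains it for all $k$ (Theorem 3.3). Our starting point is an idea that Balcan, Khodak, Sharma and Talwalkar [1] developed for non-convex online learning. They take an initialization to be a *distribution* and judge it by its *overlap*, the mass it places on a ball around the task's optimum. They then learn the distribution and a scalar hyperparameter from upper bounds on the cost of each task.

Their learner needs a reference volume and competes with a fixed distribution, so we need a different update. We charge each past task for its difficulty and sample past solutions in proportion to their share of the recent charges. This achieves overlap $\Omega(1/k)$ at radii whose sum is within a constant factor of the offline cost. Because distributions can be averaged, a second learner can tune $k$ while losing only a constant factor. A rounding step makes the search deterministic.

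The main theorem counts only the solver's work. We also treat two settings in which the meta-learner's own computation is counted.

**Deterministic running time.** Given $k$, a deterministic algorithm attains ratio $O(k)$ with all bookkeeping included. Without $k$ the ratio is $O(k\log^2k)$, improving the $O(k^4\log^2k)$ running-time guarantee of [3].

**Solvers with an unknown metric.** The metric that governs a solver may be unknown or expensive to evaluate. We give a randomized algorithm that never computes a distance and is $O(k)$-competitive in expected running time for all $k$, even on adaptively chosen instances.

### 1.1 Related work

Learning one warm start is studied in [7, 10], and learning a fixed portfolio of them in [8]. To our knowledge, the best previous guarantees against moving predictions are those of [3] and those implied by its reduction to the $k$-server problem.

That reduction turns an $\alpha$-competitive $k$-server algorithm into an $O(\alpha k)$-competitive search, so the work function algorithm [11] gives $O(k^2)$. No progress on $k$-server can bring this bound down to $O(k)$. Deterministic algorithms have $\alpha\ge k$ [14], and randomized ones have $\alpha=\Omega(\log^2k)$ on some metrics [4]. Extra online servers do not make the deterministic ratio constant either [2].

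Learning from data-dependent upper bounds is the ARUBA strategy [9], on which [1] builds. We also adapt several classical tools:

- Measuring age by accumulated cost goes back to GreedyDual caching [19], and sampling points in proportion to their cost to online facility location [15].
- Our rounding is a version of the primal-dual method of Charikar and Panigrahy [5].
- To tune the number of starts we use weighted majority [12] and, in Section 5, the linear reward-inaction update [16].
- Dividing work among guesses of a parameter is standard for restart strategies [13]. It loses logarithmic factors, which our main result avoids.

## 2 Preliminaries and initialization-dependent search

This section describes the model and shows how to search from a distribution of initializations. It then defines the measure of task-similarity used in our bounds.

### 2.1 Meta-learning setup

Let $(X,d)$ be a metric space with a known origin $\rho_0$, and let $\mathcal B(x,r)$ be the closed ball of radius $r$ around $x$. Each task $t\in[T]=\{1,\dots,T\}$ has a hidden solution $\rho_t\in X$.

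A **probe** $(x,r)$ runs the solver from $x$ with cutoff $r$. It costs $r$ and succeeds when $d(x,\rho_t)\le r$. The first success reveals $\rho_t$ and ends the task. The **search cost** is the total cost of all probes. We pay for each probe from scratch, so our upper bounds also hold when runs can be paused and resumed, as they can in [3].

The benchmark consists of $k$ trajectories $(p_t^j)_{t\ge0}$ with $p_0^j=\rho_0$:

$$\mathrm{OPT}_k=\inf_p\sum_{t=1}^T\Big(\min_{j\in[k]}d(p_t^j,\rho_t)+\sum_{j=1}^kd(p_{t-1}^j,p_t^j)\Big).$$

We write $D=\max_td(\rho_0,\rho_t)$. None of our algorithms knows $T$ or $D$, and all hidden constants are absolute.

A real solver may finish earlier than its guarantee promises. This does not affect Algorithms 1 and 3, whose analyses use only that a probe with $d(x,\rho_t)\le r$ succeeds. Algorithm 2, having found $\rho_t$ early, can simulate the rest of its search by evaluating distances.

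### 2.2 Searching from a distribution

Let $\nu$ be a finitely supported nonnegative measure on probes $\beta=(x_\beta,r_\beta)$ with $r_\beta>0$. Define its **price** and its **overlap** with a point $\rho$ by

$$\operatorname{price}(\nu)=\sum_\beta\nu_\beta r_\beta,\qquad Z(\nu,\rho)=\sum_{\beta:\ d(x_\beta,\rho)\le r_\beta}\nu_\beta .$$

For example, suppose $\nu$ describes $K$ starts drawn from a distribution $w$, each with cutoff $r$. Then its price is $Kr$ and its overlap is $K\,w(\mathcal B(\rho,r))$.

**Theorem 2.1.** *From $\nu$ and the distances between its centers, one can compute deterministically, in polynomial time, a list of probes of total cost at most $7\operatorname{price}(\nu)$ that finds every $\rho\in X$ with $Z(\nu,\rho)\ge1$.*

Price and overlap are linear in $\nu$, so we may average search strategies and round afterwards. The set to be covered can be infinite, but the computation involves only the known centers. Lemma 3.1 of [1] plays a similar role there, reducing a problem over measures to a finite one determined by past tasks.

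The factor $k$ is unavoidable, as observed in [3]. We record a version for randomized algorithms on the line. Proofs omitted from the main text are in Appendix A.

**Theorem 2.2.** *Let $X=\mathbb R$, $R>0$ and $T\ge k^2$. For every randomized algorithm there is a sequence with $\mathrm{OPT}_k\le TR/k$ on which the expected search cost is at least $TR/4$.*

### 2.3 Task-similarity

A **lineage** assigns each task $t$ a predecessor $t^-\in\{0,\dots,t-1\}$. Its **length** is $\sum_t\ell_t$, where $\ell_t=d(\rho_{t^-},\rho_t)$. Its **width** is $\max_u|\{t:t^-\le u<t\}|$. The **task-similarity** $V_k$ is the least length of a lineage of width at most $k$.

A lineage **consists of $k$ chains** if the tasks can be labeled by $[k]$ so that $t^-$ is the previous task with the label of $t$, or $0$ if there is none. Such a lineage has width at most $k$.

**Lemma 2.1.** *Some lineage consisting of $k$ chains has length at most $2\,\mathrm{OPT}_k$. Moreover, $D\le V_k\le2\,\mathrm{OPT}_k$.*

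Competing with $V_k$ is more demanding than competing with $\mathrm{OPT}_k$, because a lineage can copy and abandon predictions for free. When a tight group of $k$ sources moves far away, a lineage pays for the long trip once, whereas $k$ trajectories that follow the group pay for it $k$ times.

## 3 An algorithm for meta-learning the initialization and breadth

We call the number $K$ of starts among which a budget is divided the **breadth** of a search. For each $K$ we construct measures on probes, together with an upper bound $U_t(K)$ on the budget they need for task $t$. This bound can be computed once $\rho_t$ is known, so a second learner can use it to choose among the breadths.

### 3.1 Meta-learning the initialization

Suppose each finished task $s$ has been given a **charge** $c_s\ge0$. Define the **clock** by $\tau_0=0$ and $\tau_s=c_1+\dots+c_s$. Task $s\ge1$ **owns** the interval $(\tau_{s-1},\tau_s]$. Task $0$ owns $(-\infty,0]$, and we set $c_0=\infty$.

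For $A>0$, define the initialization distribution $w_t^A$ as follows. Draw a uniform point of $(\tau_{t-1}-A,\tau_{t-1}]$ and return the solution of its owner. This depends only on tasks before $t$.

Given a lineage of width at most $k$, let $g_t=\tau_{t-1}-\tau_{t^-}$ be the clock time between $t$ and its predecessor. For any charges,

$$\sum_{t=1}^Tg_t=\sum_{u=1}^Tc_u\,|\{t:t^-<u<t\}|\le k\,\tau_T.\tag{1}$$

We call the charges **$K$-valid** if every task $t\ge1$ has a **parent** $s<t$ with

$$d(\rho_s,\rho_t)\le c_t\qquad\text{and}\qquad\tau_{t-1}-\tau_s\le Kc_t .$$

Parents are chosen by the learner and need not agree with any offline lineage. Let $v$ be an ancestor of $s$, possibly $s$ itself, and let $a$ be the total charge on the path from $s$ to $v$, excluding $v$. Summing along the path gives

$$d(\rho_v,\rho_s)\le a\qquad\text{and}\qquad\tau_s-\tau_v\le(K+1)a.\tag{2}$$

The key lemma says that valid charges force large overlap at every radius of at least twice the current charge.

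**Lemma 3.1.** *If the charges are $K$-valid, $r>0$ and $r\ge2c_t$, then*

$$w_t^{(K+1)r}\big(\mathcal B(\rho_t,r)\big)\ge\frac1{2(K+1)}.$$

*Proof.* Let $v_0=t$, and let $v_{i+1}$ be the parent of $v_i$. Take the least $n$ with $c_{v_0}+\dots+c_{v_n}\ge r$. It exists because $c_0=\infty$, and $n\ge1$ because $c_t<r$. Put $a=c_{v_0}+\dots+c_{v_{n-1}}<r$.

Let $J$ consist of the intervals owned by $v_1,\dots,v_{n-1}$ and the last $r-a$ units of the interval owned by $v_n$. Its length is $r-c_t\ge r/2$. By (2), all of its owners have solutions in $\mathcal B(\rho_t,r)$. Also by (2), its left endpoint is

$$\tau_{v_n}-(r-a)\ge\tau_t-(K+1)a-(r-a)\ge\tau_{t-1}-(K+1)r.$$

Its right endpoint is at most $\tau_{t-1}$. So $J$ lies in the sampling window, which has length $(K+1)r$. ∎

To make these radii small, we keep a separate clock for each $K\ge2$ and use the least valid charge:

$$c_t=\min_{0\le s<t}\max\Big\{d(\rho_s,\rho_t),\ \frac{\tau_{t-1}-\tau_s}K\Big\}.\tag{3}$$

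Set $U_t(K)=2Kc_t$. For a budget $b>0$, let $\nu_{t,b}^K$ be the measure that gives the probe $(x,b/K)$ mass $3K\,w_t^{(K+1)b/K}(\{x\})$.

**Theorem 3.1.** *The measure $\nu_{t,b}^K$ has price $3b$, and $Z(\nu_{t,b}^K,\rho_t)\ge1$ whenever $b\ge U_t(K)$. For every $k\le K/2$,*

$$\sum_{t=1}^TU_t(K)\le4KV_k .$$

*Proof.* The price is $3K\cdot b/K$. If $b\ge U_t(K)$, then Lemma 3.1 applies with $r=b/K$ and gives overlap at least $3K/(2K+2)\ge1$.

Now take a lineage attaining $V_k$. Choosing $s=t^-$ in (3) shows that $c_t\le\ell_t+g_t/K$. By (1), $\tau_T\le V_k+\tau_T/2$, and so $\tau_T\le2V_k$. ∎

The bound has no dependence on dimension, volume or aspect ratio. Together with Theorem 2.1 and a doubling of $b$, it already gives ratio $O(k)$ when $k$ is known.

### 3.2 Meta-learning the breadth

Let $\mathcal K=\{2,4,8,\dots\}$. If each $K\in\mathcal K$ received a fixed share of the work, we would lose an unbounded factor, since the shares must sum to one. Instead we learn a distribution $q$ on $\mathcal K$ and round the $q$-average of the measures. The rounded search succeeds as soon as the budget suffices for a quarter of the breadths, as weighted by $q$.

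> **Algorithm 1: Meta-learning for ball search.** Input: $\varepsilon>0$.
>
> Set $\Lambda=\varepsilon$ and $q(K)=1/K$ for $K\in\mathcal K$. For each task $t$:
>
> 1. Starting from $b=\varepsilon2^{-t}$ and doubling $b$, run the following *stage* until a probe succeeds. Probe $(\rho_0,b)$, then run the list that Theorem 2.1 produces from $4\sum_{K\in\mathcal K,\,K\le t}q(K)\,\nu_{t,b}^K$. Let $b_t$ be the last budget used.
> 2. If $b_t>\Lambda$, set $\Lambda=b_t$ and reset $q(K)=1/K$ for all $K$.
> 3. Otherwise, if there was more than one stage, let $G_t=\{K\in\mathcal K:K\le t,\ U_t(K)\le b_t/2\}$. Multiply $q(K)$ by $1+b_t/\Lambda$ for each $K\in G_t$, and renormalize.

Before normalization, only the weights with $K\le t$ differ from their initial values. All centers are past solutions or the origin. Each stage can therefore be computed in time polynomial in $t$.

**Theorem 3.2.** *For every $K\in\mathcal K$, the search cost of Algorithm 1 is at most*

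$$170\Big(4\sum_{t=1}^TU_t(K)+7K\max\{\varepsilon,2D\}\Big).$$

The probe from the origin limits the size of any one task's budget, and hence the additive term. Since $D\le V_k$, this term can be absorbed into the competitive ratio.

### 3.3 Combining the two learners

**Theorem 3.3.** *In every metric space, for every sequence of tasks and every $k\ge1$, Algorithm 1 has search cost*

$$O\big(k(V_k+\varepsilon)\big)\le O\big(k(\mathrm{OPT}_k+\varepsilon)\big).$$

*Proof.* Choose $K\in\mathcal K$ with $2k\le K<4k$. Theorems 3.1 and 3.2 and Lemma 2.1 bound the cost by $170K(30V_k+7\varepsilon)$, and $V_k\le2\,\mathrm{OPT}_k$. ∎

Here $\varepsilon$ can be arbitrarily small. By Theorem 2.2, the competitive ratio of online ball search is therefore $\Theta(k)$. Neither randomization nor knowledge of $k$ improves it by more than a constant factor.

## 4 Meta-learning with deterministic running-time guarantees

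We now count the meta-learner's computation too. Cutoffs are positive integers. A solver step, an arithmetic operation, a random draw and a distance evaluation each take unit time. Every task then takes at least one step, so we add $T$ to the benchmark.

Algorithm 1 may spend more time choosing its probes than running them. For a single breadth this can be avoided. The proof of Lemma 3.1 finds its overlap along a path of ancestors, and only $O(K)$ disjoint paths of this kind fit in the sampling window. One backward scan suffices to select a representative of each.

> **Algorithm 2: Selecting starts from the parent tree.** Input: $k$.
>
> Set $K=16k$. For each task $t$, run the following stage for $r=1,2,4,\dots$ until a probe succeeds.
>
> 1. *Mark* each task $s<t$ with $\tau_{t-1}-\tau_s\le Kr/4$, and give it *load* $0$.
> 2. Scan the tasks $v<t$ with $\tau_{t-1}-\tau_v\le Kr$ in decreasing order, skipping those without a load. Let $h$ be the largest load given to $v$. If $h+c_v\ge r/2$, *select* $v$. Otherwise give load $h+c_v$ to its parent.
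> 3. Probe $(\rho_v,r)$ for each selected $v$. On success, set $c_t=r$ and make $v$ the parent of $t$.

**Theorem 4.1.** *Algorithm 2 runs in total time $O(k(V_k+T))$. Interleaving copies of it gives one deterministic algorithm with total time $O(k\log^2(2k)\,(V_k+T))$ for all $k$.*

Each stage makes $O(k)$ probes of equal length. With $k$ processors, the solver therefore takes only $O(V_k+T)$ parallel steps.

As an example, consider maximum flow on a fixed $m$-edge network with changing integer capacities. The solver of Polak and Zub [17] starts from any integral prediction that satisfies flow conservation. It takes time $O(m(1+\eta))$, where $\eta$ is the $\ell_1$ distance to a maximum flow. Our starts are past solutions or the zero flow, so they qualify. If the maximum flows are unique, the whole sequence is solved in time $O(mk(V_k+T))$.

## 5 Meta-learning without access to the metric

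Randomization removes the remaining logarithmic factors, and also the need to evaluate distances. We use one clock for all breadths and charge each task the budget at which it was solved. The distribution $w_t^A$ then amounts to picking a random moment of recent computation and reusing the solution that was being sought at that moment.

Let $\pi(2^i)=\frac1{i(i+1)}$, a probability distribution on $\mathcal K$. Let $e_K$ be the point mass at $K$, and let $M_t=\max_{1\le s\le t}c_s$ with $M_0=0$.

> **Algorithm 3: Meta-learning from successes alone.**
>
> Set $q_1=\pi$. For each task $t$, put $p_t=(q_t+\pi)/2$.
>
> 1. For $b=1,2,4,\dots$, run the following stage until a probe succeeds. Probe $(\rho_0,b)$, then perform $64$ independent *rounds*. In each round draw $K\sim p_t$. If $K\le b$, draw $K$ independent starts from $w_t^{Kb}$ and probe each with cutoff $b/K$.
> 2. Let $c_t$ be the last budget used. Set $\Lambda_t=\sqrt{\tau_tM_t}$ and $\theta_t=c_t/\Lambda_t$.
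> 3. If the success came in a round of breadth $K$, set $q_{t+1}=(q_t+\theta_te_K)/(1+\theta_t)$. Otherwise set $q_{t+1}=q_t$.

These charges need not be valid for any one breadth, so Lemma 3.1 does not apply. We replace it by a statement that holds for arbitrary charges.

**Lemma 5.1.** *Fix positive charges, $K\ge2$, and a lineage of length $L$ consisting of $k$ chains. Call task $t$ **sparse** if, for $b=c_t/2$,*

$$w_t^{Kb}\big(\mathcal B(\rho_t,b/K)\big)<1/K .$$

*The sparse tasks have total charge at most $3\big(\frac{k\tau_T}{K-1}+KL\big)$.*

Suppose the learner spends much more than $k\,\mathrm{OPT}_k$. The lemma shows that most of its work then goes to tasks on which a breadth $K=\Theta(k)$ had a good chance of succeeding one stage earlier. Using $-\log p_t(K)$ as a potential, we show that the update shifts weight to this breadth too quickly for that to continue.

**Theorem 5.1.** *For every $k\ge1$, Algorithm 3 has expected total time $O(k\,\mathbb E[\mathrm{OPT}_k+T])$. This holds even if each $\rho_t$ depends on everything that happened before task $t$.*

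Theorem 2.2 with $R\ge k$ shows that this is optimal. The algorithm never consults $d$, so the bound holds at once for every metric that bounds the solver's running time.

## 6 Conclusion

We determined the competitive ratio of online ball search up to a constant factor by meta-learning distributions that overlap with balls around the solutions. The optimal ratio also holds for running time if the learner either knows $k$ or uses randomness. We have not optimized the constants. It remains open whether the factor $\log^2(2k)$ in Theorem 4.1 can be removed for deterministic learners that do not know $k$ and pay for their own computation.

## A Proofs

### A.1 Proof of Theorem 2.1

All probes $\beta,\gamma$ below lie in the support of $\nu$. Say that $\gamma$ *dominates* $\beta$ if $r_\gamma\ge r_\beta$ and $d(x_\gamma,x_\beta)\le2r_\gamma$. Call $\beta$ *heavy* if its dominators have total mass at least $1$. Let $H(\gamma)$ be the set of heavy probes that $\gamma$ dominates.

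**Construction.** Start with $\alpha_\beta=0$ for every heavy $\beta$. Raise these variables one at a time, each as far as the constraints

$$\sum_{\beta\in H(\gamma)}\alpha_\beta\le r_\gamma\qquad\text{for all }\gamma$$

allow. Afterwards every heavy probe has a dominator whose constraint is tight. Scan the tight probes in nonincreasing order of radius. Keep $\gamma$ if $H(\gamma)$ is disjoint from $H(\gamma')$ for every $\gamma'$ kept earlier. Output $(x_\gamma,7r_\gamma)$ for each kept $\gamma$.

**Cost.** The kept probes are tight and their sets $H(\gamma)$ are disjoint. Using this, then heaviness, then the constraints,

$$\sum_{\gamma\text{ kept}}r_\gamma\le\sum_{\beta\text{ heavy}}\alpha_\beta\le\sum_\gamma\nu_\gamma\sum_{\beta\in H(\gamma)}\alpha_\beta\le\operatorname{price}(\nu).$$

**Coverage.** Suppose $Z(\nu,\rho)\ge1$. Among the probes whose balls contain $\rho$, let $\beta$ have the least radius. All of these probes dominate $\beta$, so $\beta$ is heavy and has a tight dominator $\gamma$. Then $d(x_\gamma,\rho)\le2r_\gamma+r_\beta\le3r_\gamma$.

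If $\gamma$ is kept, we are done. Otherwise some kept $\gamma'$ with $r_{\gamma'}\ge r_\gamma$ dominates a probe that $\gamma$ also dominates. Hence $d(x_{\gamma'},x_\gamma)\le4r_{\gamma'}$ and $d(x_{\gamma'},\rho)\le7r_{\gamma'}$. ∎

### A.2 Proof of Theorem 2.2

Take $\rho_0=0$ and draw the solutions independently and uniformly from $[0,R]$. Given the algorithm's coins and the earlier solutions, its probes on task $t$ follow a fixed sequence until one succeeds. Probes of total cost $z$ cover length at most $2z$. The expected cost of the task is therefore at least $\int_0^{R/2}(1-2z/R)\,dz=R/4$. So some fixed sequence has expected cost at least $TR/4$.

Now split $[0,R]$ into $k$ equal intervals and place one prediction at each midpoint. On every sequence this costs at most $kR/2+TR/(2k)\le TR/k$. ∎

### A.3 Proof of Lemma 2.1

Given $k$ trajectories, label each task $t$ by a nearest trajectory $j$. Put $h_t=d(p_t^j,\rho_t)$ and $h_0=0$. The resulting lineage satisfies

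$$\ell_t\le h_{t^-}+d(p_{t^-}^j,p_t^j)+h_t.$$

Summing over $t$ counts each $h_t$ at most twice and each movement at most once. There are finitely many lineages, so we may pass to the infimum over trajectories. Finally, following predecessors from any task back to $0$ shows that every lineage has length at least $D$. ∎

### A.4 Proof of Theorem 3.2

The measure in stage $b$ has price at most $12b$, so the stage costs at most $b+84b$. Task $t$ therefore costs at most $170b_t$, and it remains to bound $\sum_tb_t$.

Put $\bar\Lambda=\max\{\varepsilon,2D\}$. A stage with $b\ge D$ succeeds, so every $b_t$ and every value of $\Lambda$ is at most $\bar\Lambda$. Successive values of $\Lambda$ at least double, so they sum to at most $2\bar\Lambda$. Hence the tasks that cause a reset contribute at most $2\bar\Lambda$ to $\sum_tb_t$. The tasks solved in their first stage contribute at most $\varepsilon\le\bar\Lambda$.

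Call the other tasks *ordinary*. For an ordinary task $t$, stage $b_t/2$ failed. By Theorem 3.1, the measure in that stage had overlap at least $4q(G_t)$ with $\rho_t$. Theorem 2.1 then implies $q(G_t)<1/4$. With $x=b_t/\Lambda\le1$, the update changes $-\ln q(K)$ by

$$\ln\big(1+xq(G_t)\big)-\mathbf 1[K\in G_t]\ln(1+x)\le-\frac x4+\frac x2\,\mathbf 1[K\notin G_t],$$

where we used $\ln(1+x)\ge x/2$ on $[0,1]$.

The quantity $-\ln q(K)$ is nonnegative, and it equals $\ln K$ initially and after each reset. Summing over the ordinary tasks that share one value of $\Lambda$ gives

$$\sum_tb_t\le4\Lambda\ln K+2\sum_{t:\,K\notin G_t}b_t.$$

If $K\notin G_t$, then $t<K$ or $b_t<2U_t(K)$. The tasks with $t<K$ have total budget at most $K\bar\Lambda$. Adding over all values of $\Lambda$ and including the non-ordinary tasks,

$$\sum_{t=1}^Tb_t\le4\sum_{t=1}^TU_t(K)+(3+8\ln K+2K)\bar\Lambda.$$

The last coefficient is at most $7K$ for $K\ge2$. ∎

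### A.5 Proof of Theorem 4.1

A successful start $v$ has $d(\rho_v,\rho_t)\le r$ and $\tau_{t-1}-\tau_v\le Kr$. So the charges are $K$-valid, and (2) applies. Fix a task $t$ and a stage $r$.

**Every marked task is near a selected one.** Each load given to a task $v$ is less than $r/2$. It equals the total charge, excluding $v$, on a path from a marked task to $v$ whose other tasks are unselected. By (2), a task with a load satisfies

$$\tau_{t-1}-\tau_v\le Kr/4+(K+1)r/2\le Kr,$$

so the scan reaches it. Task $0$ is selected whenever it has a load. Thus every marked $s$ has a first selected ancestor $v$, possibly itself. The charge on the path from $s$ to $v$, excluding $v$, is at most the largest load of $v$. By (2), $d(\rho_v,\rho_s)<r/2$.

**Few tasks are selected.** For each selected $v$, take a path realizing its largest load $h$. These paths are disjoint, because $v$ is the first selected ancestor of every task on its path. Take the intervals owned by the path's other tasks and the last $r/2-h$ units of the interval owned by $v$. They form a set of length $r/2$ inside $(\tau_{t-1}-Kr-r/2,\tau_{t-1}]$. Hence at most $2K+1$ tasks are selected.

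Charges are at least $1$, so the scan visits at most $Kr+1$ tasks. The stage takes time $O(Kr)$, and task $t$ takes time $O(Kc_t)$.

**The total charge is small.** Take a lineage attaining $V_k$. If $g_t\le Kr/4$ and $\ell_t\le r/2$, then $t^-$ is marked and stage $r$ succeeds. If $c_t>1$, stage $c_t/2$ failed. In all cases,

$$c_t\le1+4\ell_t+8g_t/K.$$

By (1) and $K=16k$, we get $\tau_T\le T+4V_k+\tau_T/2$. So $\tau_T\le2T+8V_k$, which proves the first claim.

**Unknown $k$.** For each $i\ge0$ run a copy with parameter $2^i$. In iteration $n=1,2,\dots$, advance copy $i$ by one step if $n$ is divisible by the least power of two that is at least $(i+2)^2$. These rates sum to less than $1$. The copies advanced in an iteration form an initial segment, so the schedule has constant amortized overhead.

A task ends when any copy solves it. Copies that lag behind answer probes on finished tasks by evaluating distances. For every $i$, the total time is $O((i+2)^2)$ times the time needed by copy $i$. Take $i=\lceil\log_2k\rceil$ and use $V_{2^i}\le V_k$. ∎

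### A.6 Proof of Lemma 5.1

Put $m_t=g_t/(K-1)+K\ell_t$. Fix a task $t$ and let $b=c_t/2$. Define $v_0=t$ and $v_{i+1}=v_i^-$. Take the least $n\ge1$ with $c_{v_1}+\dots+c_{v_n}\ge b$, and put $a=c_{v_1}+\dots+c_{v_{n-1}}<b$. The *block* $P_t=\{v_0,\dots,v_{n-1}\}$ has total charge $c_t+a<3b$.

Let $J$ consist of the intervals owned by $v_1,\dots,v_{n-1}$ and the last $b-a$ units of the interval owned by $v_n$. It has length $b$, and its left endpoint is $\tau_{t-1}-b-\sum_{v\in P_t}g_v$. The solutions of its owners are within $\sum_{v\in P_t}\ell_v$ of $\rho_t$.

Suppose $\sum_{v\in P_t}m_v\le b$. Then $J$ lies in the sampling window of length $Kb$, and its owners' solutions lie in $\mathcal B(\rho_t,b/K)$. So $t$ is not sparse. Every sparse task therefore satisfies

$$\sum_{v\in P_t}c_v<3b<3\sum_{v\in P_t}m_v.$$

Repeatedly choose the latest sparse task that lies in no chosen block, and choose its block. A block is a run of consecutive tasks of one chain, ending at the chosen task. The chosen blocks are thus disjoint, and they contain every sparse task. By (1), their total charge is at most

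$$3\sum_tm_t\le3\Big(\frac{k\tau_T}{K-1}+KL\Big).\qquad∎$$

### A.7 Proof of Theorem 5.1

Write $W=\tau_T$ and $M=M_T$. A stage with $b\ge D$ succeeds, so $M\le\max\{1,2D\}$. We may assume $\mathbb E[\mathrm{OPT}_k]<\infty$. Then $\mathbb EW\le T\,\mathbb EM<\infty$ by Lemma 2.1.

**The total time is $O(W)$.** Stage $b$ uses at most $65b$ solver steps. We keep an array listing the owner of each unit of the clock, so a start is drawn in constant time. We store $q_t$ as unnormalized weights together with their sum, so an update also takes constant time. Drawing a breadth requires inspecting only the breadths up to $b$. Hence task $t$ takes time $O(c_t)$.

**Good stages.** Fix $K\in\mathcal K$ with $12k<K\le24k$. Put $\sigma=\pi(K)$ and $\lambda=\ln(2/\sigma)$. Call stage $b$ of task $t$ *good* if

1. $b\ge K$,
2. $\tau_{t-1}\ge\max\{M_{t-1},b\}/\sigma^2$, and
3. $w_t^{Kb}(\mathcal B(\rho_t,b/K))\ge1/K$.

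These conditions do not depend on the coins used during task $t$. Let $E_t$ be the event that task $t$ ends in a good stage, in a round of breadth $K$.

**The potential.** Let $\Phi_t=-\ln p_t(K)$, which lies in $[0,\lambda]$. The update always gives $p_{t+1}(K)\ge p_t(K)/(1+\theta_t)$. On $E_t$ it gives

$$p_{t+1}(K)\ge\frac{p_t(K)+\theta_t/2}{1+\theta_t}.$$

On $E_t$, condition 2 also gives $\theta_t\le\sqrt{M_t/\tau_t}\le\sigma\le2p_t(K)$. Using $x/2\le\ln(1+x)\le x$ on $[0,1]$,

$$\Lambda_t(\Phi_t-\Phi_{t+1})\ge\frac{c_t\mathbf 1[E_t]}{4p_t(K)}-c_t.$$

The sequence $\Lambda_t$ is nondecreasing, so summation by parts bounds the sum of the left sides by $\lambda\Lambda_T$. Therefore

$$\sum_t\frac{c_t\mathbf 1[E_t]}{p_t(K)}\le4W+4\lambda\sqrt{WM}\le8W+\lambda^2M.\tag{4}$$

Condition on the history at the start of a round in a good stage $b$. The round draws $K$ and succeeds with probability at least

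$$p_t(K)\big(1-(1-1/K)^K\big)\ge p_t(K)/2.$$

So its expected contribution to the left side of (4) is at least $b/2$.

Let $S$ be the total charge of the tasks whose second-to-last stage exists and is good. Each such task started $64$ rounds in that stage, with budget $c_t/2$. The left side of (4) thus has expectation at least $16\,\mathbb ES$, and

$$\mathbb ES\le\tfrac12\mathbb EW+\tfrac{\lambda^2}{16}\mathbb EM.\tag{5}$$

**The remaining tasks.** Any task not counted in $S$ has only one stage, or its second-to-last stage violates one of the three conditions.

- If there is only one stage or condition 1 fails, then $c_t\le K$. These tasks contribute at most $KT$.
- If condition 2 fails, then $\tau_{t-1}<M/\sigma^2$. These tasks contribute at most $M/\sigma^2+M$.
- If condition 3 fails, the task is sparse. Lemmas 2.1 and 5.1 hold for every realization, so these tasks contribute at most $W/4+6K\,\mathrm{OPT}_k$.

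Adding these bounds to (5) and rearranging,

$$\tfrac14\mathbb EW\le KT+6K\,\mathbb E[\mathrm{OPT}_k]+\big(1+\sigma^{-2}+\lambda^2/16\big)\mathbb EM.$$

The last coefficient is $O(\log^4K)=O(K)$, and $M\le1+4\,\mathrm{OPT}_k$. Since $K\le24k$, the theorem follows. ∎
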